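# Reconstructing the Training Set from the Regularization Path of Quadratic Loss Support Vector Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—The regularization path of a quadratic loss support vector machine (SVM) is piecewise rational and can be computed from the training set. We ask whether the training set can be computed from the path. We first show that one scalar function, the training loss plotted against the regularization parameter, can suffice. For the Gaussian kernel, under explicit conditions on the sizes of the index sets, this curve determines almost every training set among all training sets, up to a rigid motion and an exchange of the two labels. Recovering a kernel matrix from this curve can be exponentially ill-conditioned. We then show that the weight vectors of a linear SVM can be inverted stably. For Gaussian-perturbed data in any dimension, polynomially many weight vectors with logarithmically many digits reveal every point that takes part in an event, in polynomial time and without side information. For a Huber-type loss on separable data this is the whole training set. For the squared hinge loss it includes every non-support vector, provided that these outnumber the dimension by a logarithmic factor.**

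***Index Terms*—support vector machines, parametric programming, inverse spectral problems, data reconstruction**

## I. Introduction

Consider training data $\{(x_i,y_i)\}_{i=1}^n$ with $x_i\in\mathbb R^d$ and $y_i\in\{1,-1\}$, and a feature map $\Phi$ into a Hilbert space $\mathcal F$. With $z_i=y_i\Phi(x_i)$, an SVM solves

$$P(\lambda)=\min_w\ \lambda\|w\|^2+\sum_{i=1}^n\ell(z_i^\top w),\qquad\lambda>0.\tag{1}$$

The minimizer $w(\lambda)$ is the *regularization path*, and we call $P$ the *training curve*. The training loss equals $P-\lambda P'=-\lambda^2(P/\lambda)'$, and $P/\lambda\to0$ at infinity. Thus the graph of the training loss carries the same information as $P$.

For the hinge loss, the dual path is piecewise linear [11]. Karasuyama and Takeuchi [12] showed that it is piecewise rational for the squared hinge and Huber-type losses, and gave an algorithm that follows it. Other work bounds the number of pieces of SVM and Lasso paths, in the worst case [8] or under perturbation [14]. These studies go from the data to the path. We study the opposite direction: *does the path determine the data?*

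The question is especially natural for the losses of [12]. For the least squares loss, $P$ is a single rational function with $O(n)$ parameters. For the hinge loss, each piece of $P$ has three coefficients. For the losses of [12], there are typically of order $n$ pieces, and each can have degree of order $n$. This leaves room for a whole kernel matrix.

Several kinds of reconstruction are known. Balle et al. [2] recover one training point of a generalized linear model when all the others are known. Kasiviswanathan et al. [13] recover one secret attribute from many fitted models when the other attributes are known. Attacks on a single network or kernel machine [3], [10] target the points that appear in its expansion, and for networks they can be unreliable without prior knowledge [17]. Closest to our stable result, Bertran et al. [4] recover one deleted point from the models before and after its deletion. They multiply the difference of the models by a Hessian, which they estimate from public data. We use an infinitesimal form of their identity, but we obtain the Hessian from the path itself and recover arbitrarily many points.

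Among inverse spectral results, Maciążek and Smilansky [15] recover a symmetric matrix from the spectra of its nested principal submatrices together with additional sign data. Yang [21] studies when the scalar loss history of a quadratic network identifies its initial matrix. In our problem no sign data are supplied, and the sequence of submatrices is itself unknown. To our knowledge, the results below are the first guarantees for recovering a training set from a regularization path.

Section II fixes the notation. Section III treats the training curve (Theorems 1 and 2), and Section IV treats noisy weight vectors (Theorem 3). Section V concludes. The genericity and probability estimates are proved in the Appendix.

## II. The Quadratic Loss SVM and Its Events

As in [12], there is no bias term. For $\rho>0$ and $0<h\le\infty$, the loss is

$$\ell(t)=\begin{cases}0,&t\ge\rho,\\(\rho-t)^2,&\rho-h<t<\rho,\\2h(\rho-t)-h^2,&t\le\rho-h.\end{cases}$$

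The squared hinge loss is the case $h=\infty$. The *knots* are $\rho$ and, if $h<\infty$, $\rho-h$. We always assume $h\ne\rho$, so that the knots are nonzero.

The margins $t_i=z_i^\top w(\lambda)$ divide the indices into sets $\mathcal R,\mathcal C,\mathcal L$, corresponding in this order to the three cases above. The optimality condition is

$$\lambda w=\sum_i\alpha_iz_i,\qquad\alpha_i=\min\{h,\max\{0,\rho-t_i\}\}.$$

Points with $\alpha_i>0$ are *support vectors*. Write $Q_{ij}=z_i^\top z_j$ and

$$H=\sum_{\mathcal C}z_iz_i^\top,\qquad b=\rho\sum_{\mathcal C}z_i+h\sum_{\mathcal L}z_i,\qquad c=\rho^2|\mathcal C|+h(2\rho-h)|\mathcal L|,$$

omitting the $\mathcal L$ terms when $h=\infty$. Then

$$w=(H+\lambda I)^{-1}b,\qquad P=c-b^\top(H+\lambda I)^{-1}b.\tag{2}$$

A *tie* is a value of $\lambda$ at which some margin equals a knot. There are finitely many ties, because for each partition the margins given by (2) are rational and vanish at infinity. The ties cut $(0,\infty)$ into open *pieces*, on which the partition is constant.

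We follow the path as $\lambda$ decreases. On the first piece all points are in $\mathcal C$ if $h>\rho$, and all are in $\mathcal L$ if $h<\rho$. An *event* is a change of a point's set from one piece to the next. A point is *moving* if it has an event, and *resting* otherwise.

**Definition 1.** The data set $Z=(z_i)$ is *regular* if the following hold.

- (A1) At every tie exactly one point is at a knot, and this point changes its set.
- (A2) On every piece, the space $V=\operatorname{span}\{b,Hb,H^2b,\dots\}$ contains $z_i$ for all $i\in\mathcal C$.

**Lemma 1.** *For the linear kernel, almost every $Z\in(\mathbb R^d)^n$ is regular. For the Gaussian kernel $K(x,x')=e^{-\gamma\|x-x'\|^2}$ and almost every $(x_i)\in(\mathbb R^d)^n$, every labeling that has at least three support vectors at each $\lambda$ gives a regular data set.*

The proof is in Appendix A.

## III. Reconstruction from the Training Curve

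In this section we make one further assumption on the loss.

**Assumption 1.** If $h<\infty$, neither of $\rho^2$ and $(\rho-h)^2$ is $k$ times the other for an integer $k\ge2$.

It holds for the choices $(\rho,h)=(1,\infty)$, $(1,2)$ and $(1.1,0.2)$ that appear in [12].

### A. Decoding One Event

Suppose that exactly one point $z$ changes its set at a tie, by crossing the knot $\theta$. Mark with $+$ the adjacent piece on which it belongs to $\mathcal C$, and with $-$ the other one. For either knot,

$$H^+=H^-+zz^\top,\qquad b^+=b^-+\theta z,\qquad c^+=c^-+\theta^2.\tag{3}$$

Extend $w^\pm$ and $P^\pm$ as rational functions by (2), and put

$$m(\lambda)=\theta-z^\top w^-(\lambda),\qquad s(\lambda)=1+z^\top(H^-+\lambda I)^{-1}z.$$

**Lemma 2.** *We have*

$$P^+-P^-=\frac{m^2}{s},\qquad z^\top w^+=\theta-\frac ms.\tag{4}$$

*The function $P^+-P^-$ determines $s$, and it determines $m$ up to sign.*

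*Proof:* Put $v=w-w^-$. By (3), the quadratic objective of the $+$ piece equals

$$P^-+v^\top(H^-+\lambda I)v+(m-z^\top v)^2.$$

Its minimizer is $v=(m/s)(H^-+\lambda I)^{-1}z$, which gives (4).

Next, $s=1+\sum_{j=1}^ka_j/(\lambda+\omega_j)$ with $a_j>0$ and distinct $\omega_j$. This is a secular function [6]. It has one zero between any two consecutive poles and one to the left of all poles. Its zeros and poles are therefore simple and alternate, and the rightmost is a pole.

Since $m(\infty)=\theta\neq0$, the function $m^2$ is nonzero and has even order at every point. Hence the points $p_1>\dots>p_{2k}$ at which $P^+-P^-$ has *odd* order are exactly the zeros and poles of $s$, whatever cancellations occur. It follows that

$$s(\lambda)=\prod_{j=1}^k\frac{\lambda-p_{2j}}{\lambda-p_{2j-1}},\qquad m^2=s\,(P^+-P^-).\qquad\blacksquare$$

*Example:* For $(\rho,h)=(1,\infty)$, suppose we observe $P=2\lambda(\lambda+1)/(\lambda^2+6\lambda+1)$ for $\lambda>1$ and $P=\lambda/(\lambda+1)$ for $\lambda<1$. The difference is

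$$\frac{\lambda(\lambda-1)^2}{(\lambda+1)(\lambda^2+6\lambda+1)}.$$

Lemma 2 gives $s=1+1/\lambda+4/(\lambda+1)$ and $m=1-2/(\lambda+1)$. Up to an orthogonal map, the data are $z_1=(1,0)$ and $z_2=(2,1)$.

### B. Joining the Pieces

Let $Z$ be regular, and let $\tilde Z$ be *any* data set in $\mathcal F$ with the same training curve. It has the same size, because $P(\infty)=n\ell(0)$.

Cut $(0,\infty)$ at the ties of both data sets. On each resulting interval the two rational functions $P$ in (2) agree. Expanding them at infinity gives $c=\tilde c$ and $b^\top H^jb=\tilde b^\top\tilde H^j\tilde b$ for all $j\ge0$. Therefore

$$U:H^jb\longmapsto\tilde H^j\tilde b$$

defines a linear isometry from $V$ onto $\tilde V$, with $UH=\tilde HU$ on $V$ and $Uw=\tilde w$. The subscript $0$ will refer to the first interval.

**Lemma 3.** *Suppose that at some tie exactly one point $z$ of $Z$ and exactly one point $\tilde z$ of $\tilde Z$ change sets. Then both enter $\mathcal C$ or both leave it. For some sign $\chi$ we have $\tilde\theta=\chi\theta$ and $\tilde z=\chi U^+z$. Moreover, $V^-\subseteq V^+$ and $U^-$ is the restriction of $U^+$.*

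Note that $\chi=-1$ is possible only if $h=2\rho$, when the knots are $\pm\rho$.

*Proof:* The first claim follows from $c^+>c^-$. Lemma 2 gives $\tilde s=s$ and $\tilde m=\chi m$, and so $\tilde\theta=\chi\theta$. By (A2), $z\in V^+$, and by (4),

$$\chi\tilde z^\top\tilde w^+(\lambda)=z^\top w^+(\lambda)=(U^+z)^\top\tilde w^+(\lambda)\quad\text{for all }\lambda>0.$$

The vectors $\tilde w^+(\lambda)$ span $\tilde V^+$, so $U^+z$ is the orthogonal projection of $\chi\tilde z$ onto $\tilde V^+$. Also $\|z\|^2=\lim_{\lambda\to\infty}\lambda(s-1)=\|\tilde z\|^2$. Hence $U^+z=\chi\tilde z$.

By (3), the space $V^+$ contains $b^-$ and is invariant under $H^-$. Furthermore $U^+b^-=\tilde b^-$, and $U^+H^-=\tilde H^-U^+$ on $V^+$. This proves the last claim. ∎

A degenerate $\tilde Z$ might imitate one event by several simultaneous ones. The next lemma excludes this.

**Lemma 4.** *Exactly one point of $\tilde Z$ changes its set at each tie of $Z$, and none does so elsewhere. On each interval there is a pairing of the following kind, and a pair persists until its members change sets.*

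1. *If $h<\rho$, the points in $\mathcal C$ are paired bijectively with those in $\tilde{\mathcal C}$, and $\tilde z=Uz$ for each pair.*
2. *If $h>\rho$, then $U$ is a restriction of $U_0$. The points outside $\mathcal C$ are paired bijectively with those outside $\tilde{\mathcal C}$, and $\tilde z=\pm U_0z$ for each pair. The sign is $+$ unless $h=2\rho$.*

*Proof:* We use induction over the intervals. Both pairings start empty. If $h>\rho$, then $V_0$ is the span of all $z_i$, by (A2).

At the lower end of the current interval, paired points have equal margins, up to the sign allowed when $h=2\rho$. So one member of a pair is at a knot exactly when the other is, and the squared knots agree. By (3), each event changes $c$ by a squared knot. Events of paired points change it in one direction, and events of unpaired points change it in the other. The total changes of $c$ and $\tilde c$ are equal. By (A1) there are three cases.

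- *$Z$ has no tie.* No paired point of $\tilde Z$ can change, and therefore no unpaired point does.
- *A paired point of $Z$ changes.* Among the paired points of $\tilde Z$, only its partner can change. The change in $c$ forces it to do so and excludes any other event.
- *An unpaired point of $Z$ changes, at the knot $\theta$.* No paired point of $\tilde Z$ changes, so the squared knots of the events of $\tilde Z$ sum to $\theta^2$. If there were two or more terms, all would equal the other squared knot, contrary to Assumption 1.

Lemma 3 applies in the last two cases, and we delete or add the corresponding pair. In statement 1 the other pairs remain valid, because their members in $Z$ lie in $V^-$, where $U^+=U^-$.

In statement 2, a departure from $\mathcal C$ only restricts $U$. At an arrival, $V^+=V^-+\mathbb Rz$ by (A2). The sign of the arriving pair and the sign in Lemma 3 both equal $\tilde\theta/\theta$. Hence $U^+z=U_0z$, and $U^+$ is again a restriction of $U_0$. ∎

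### C. Data Sets with the Same Curve

**Theorem 1.** *Let $Z$ be regular, and assume one of the following.*

- *(a) $h>\rho$, and either the $z_i$ are linearly independent, or they span $\mathcal F=\mathbb R^d$ and $h\ne2\rho$.*
- *(b) $h<\rho$, $\mathcal F=\mathbb R^d$, and whenever a point leaves $\mathcal C$, those remaining in $\mathcal C$ span $\mathbb R^d$.*

*Then a data set $\tilde Z$ in $\mathcal F$ has the same training curve as $Z$ if and only if, after a linear isometry is applied to $Z$:*

1. *the two data sets have the same moving points; and*
2. *their resting points have the same number, the same sum and, in case (a), the same matrix $\sum z_iz_i^\top$.*

*Proof:* Suppose that the curves agree. In case (a) we use the isometry $U_0$. Since $\dim\tilde V_0=\dim V_0$, the space $\tilde V_0$ is the span of all the $\tilde z_i$. Hence $\tilde H_0=U_0H_0U_0^\top$ and $\tilde b_0=U_0b_0$.

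All signs in Lemma 4 are positive. This needs proof only for $h=2\rho$, when both data sets are linearly independent. The solution $w_0\in V_0$ of $H_0w_0=b_0$ then has $z_i^\top w_0=\rho$ for every $i$. Likewise $\tilde z_i^\top U_0w_0=\rho$ for every $i$, which excludes a negative sign.

In case (b), the space $V$ never shrinks along the path. By Lemma 3, all the maps $U$ are restrictions of the last one, which we extend to an orthogonal map of $\mathbb R^d$.

In both cases the isometry carries the point of each event of $Z$ to that of the corresponding event of $\tilde Z$. Equal vectors would have simultaneous events, so the moving vectors of each data set are distinct. This proves statement 1. Subtracting the moving points from $b_0$, and in case (a) from $H_0$, proves statement 2.

Conversely, replace the loss of each resting point by the polynomial that represents $\ell$ on its set. The new objective is strictly convex and has the same value and gradient at $w(\lambda)$. Its minimum is therefore $P(\lambda)$. It depends only on the quantities in statements 1 and 2. ∎

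*Remark 1:* The reconstruction is explicit. Write $P^+=c^+-\sum_j\beta_j^2/(\lambda+\omega_j)$ with $\beta_j>0$. In an orthonormal basis of $V^+$ we then have $H^+=\operatorname{diag}(\omega_j)$ and $b^+=(\beta_j)$. By (4), the $j$-th coordinate of $z$ is $-\beta_j^{-1}\operatorname{Res}_{\lambda=-\omega_j}(m/s)$. One rank-one eigenvalue update relates the bases of adjacent pieces.

### D. The Gaussian Kernel

For the Gaussian kernel the resting points can be recovered as well. Call two labeled sets in $\mathbb R^d$ *congruent* if they differ by a Euclidean isometry, a reordering, and possibly a reversal of all labels. Congruent sets have the same training curve.

**Theorem 2.** *Fix $n$, $d$ and $\gamma>0$. For almost every $(x_i)\in(\mathbb R^d)^n$, the following holds for every labeling that has at least three support vectors at each $\lambda$. Assume one of these conditions:*

- *(a) $h>\rho$, and $|\mathcal C|<(n-d)/2$ for at least one $\lambda$;*
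- *(b) $h<\rho$, and whenever a point leaves $\mathcal C$, at least $d+1$ points remain in $\mathcal C$.*

*Then every training set in $\mathbb R^d$ with the same training curve is congruent to the given one. If $h>\rho$, the two sets of moving points are congruent even without the bound on $|\mathcal C|$.*

For the squared hinge loss, (a) asks only that some model on the path use fewer than $(n-d)/2$ support vectors. The proof uses the subspace idea of MUSIC [19] through the following lemma, which is proved in Appendix B.

**Lemma 5.** *For almost every $(x_i)$ the following holds. Let $\mathcal A,\mathcal B$ be disjoint index sets with $|\mathcal A|>|\mathcal B|+d$, and put $k(x)=(K(x_i,x))_{i\in\mathcal A}$. Then $k(x)\in\operatorname{span}\{k(x_j):j\in\mathcal B\}$ only if $x=x_j$ for some $j\in\mathcal B$.*

*Proof of Theorem 2:* We may assume that Lemmas 1 and 5 apply and that the inputs are distinct and in general affine position. The $z_i$ are then linearly independent. The entry $Q_{ij}$ determines both $y_iy_j$ and $\|x_i-x_j\|$, so labeled sets with equal Gram matrices are congruent.

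Let $h>\rho$. By Theorem 1, we may assume that the moving points of the two sets coincide. Index them by $\mathcal A$, and index the resting points by $\mathcal B$. Taking inner products of the moving points with the moments in statement 2 of Theorem 1 gives

$$\sum_{\mathcal B}k(x_j)k(x_j)^\top=\sum_{\mathcal B}k(\tilde x_j)k(\tilde x_j)^\top,\qquad\sum_{\mathcal B}y_jk(x_j)=\sum_{\mathcal B}\tilde y_jk(\tilde x_j).$$

Resting points always lie in $\mathcal C$, so (a) implies $|\mathcal A|>|\mathcal B|+d$. By the first identity and Lemma 5, each $\tilde x_j$ with $j\in\mathcal B$ is one of the original resting inputs. The $\tilde x_j$ are distinct, because $\dim\tilde V_0=n$. Thus the resting inputs agree after reordering. Applied to the sets $\mathcal B\setminus\{j\}$, Lemma 5 shows that the $k(x_j)$ are linearly independent. The second identity then gives $\tilde y_j=y_j$.

Let $h<\rho$. Some $w_0$ has all margins equal to $\rho$, so $P(\lambda)\le\lambda\|w_0\|^2\to0$ as $\lambda\to0$. A point of $\mathcal L$ contributes at least $h^2$ to $P$. Hence every point visits $\mathcal C$.

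On each interval, Lemma 4 gives a congruence from the points of $\mathcal C$ to their partners. Until the first departure, $\mathcal C$ only grows. From then on, consecutive sets $\mathcal C$ share $d+1$ affinely independent points, and these determine the congruence. A single congruence therefore maps all $n$ labeled points to points of the second set, which has size $n$. ∎

### E. Required Precision

Theorems 1 and 2 concern the exact curve. Recovering a general kernel matrix from an approximate curve is ill-conditioned.

**Proposition 1.** *Let $h=\infty$ and $Q\succ0$, with $q$ moving points. Suppose that $[\lambda_{\min},\lambda_{\max}]$ contains $L$ ties, and put $T=\log(\lambda_{\max}/\lambda_{\min})$. Let $k\ge0$ be an integer with $k(L+T+1)<\binom q2$. Then there is a symmetric matrix $E$ of spectral norm one, supported on the off-diagonal entries between moving points, such that throughout the range*

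$$\Big|\tfrac{\partial}{\partial\eta}P(\lambda;Q+\eta E)\big|_{\eta=0}\Big|\le2^{-k}\,e\rho^2n/\lambda_{\min}.$$

*Proof:* By duality, $P=\max_{\alpha\ge0}(2\rho\mathbf1^\top\alpha-\|\alpha\|^2-\alpha^\top Q\alpha/\lambda)$, with a unique maximizer. The derivative is therefore $-\lambda\beta^\top E_{\mathcal C}\beta$, where $\beta=\rho(Q_{\mathcal C}+\lambda I)^{-1}\mathbf1$ and the subscript denotes a principal submatrix.

Subdivide the pieces into at most $L+T+1$ intervals of length at most one in $\log\lambda$. On the complex unit disc around each midpoint, $\operatorname{Re}\lambda>0$ and $|\lambda|\ge\lambda_{\min}/e$. The expression is analytic there and bounded by $e\rho^2n\|E\|/\lambda_{\min}$. Requiring its first $k$ Taylor coefficients to vanish at every midpoint imposes fewer than $\binom q2$ linear conditions on $E$. Take a solution of norm one and apply the Schwarz lemma. ∎

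When $q$ and $L$ are of order $n$ and the ends of the range are fixed powers of $n$, the sensitivity is $2^{-\Omega(n)}$.

## IV. Stable Reconstruction from the Weight Vectors

We now take the linear kernel and observe $w(\lambda)$ with errors on a grid. The problem depends on $(x_i,y_i)$ only through $z_i=y_ix_i$, so this is the vector to recover. Throughout this section $h<\rho$ or $h=\infty$, and $\theta_{\min}>0$ denotes the smallest knot.

**Theorem 3.** *There is a constant $a=a(\rho,h)$ with the following property. Let $\sigma,\delta,\varepsilon,\lambda_{\min}\in(0,1]$. Fix arbitrary labels, and let $x_i\sim\mathcal N(\bar x_i,\sigma^2I)$ be independent, with arbitrary centers $\|\bar x_i\|\le1$. Put*

$$\Lambda=\frac{2nd}{\sigma\delta\lambda_{\min}},\qquad B=1+\sqrt{3nd/\delta},\qquad\lambda_{\max}=\frac{2nB^2\rho^2}{\theta_{\min}^2}.$$

*Sample $w$ on $[\lambda_{\min},\lambda_{\max}]$ with uniform step $g\le\varepsilon\Lambda^{-a}$ in $\log\lambda$, allowing arbitrary errors of norm at most $g^3$. With probability at least $1-\delta$, the algorithm of Subsection IV-B behaves as follows.*

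- *If $h<\rho$, it outputs one vector for each event in the range, within distance $\varepsilon$ of the point involved.*
- *If $h=\infty$, it does the same whenever at least $a\,d\log\Lambda$ points are non-support vectors at $\lambda_{\min}$.*

*Its running time is polynomial in $\Lambda$ and $1/g$.*

For $h=\infty$, the output includes every non-support vector of the final model, although that model does not depend on these points. For $h<\rho$, it includes the entire training set if some $w_0$ has all margins at least $\rho$ and $\lambda_{\min}\|w_0\|^2<h^2$. There is no restriction on $n/d$.

### A. Kinks and the Hessian

Let $\tau=-\log\lambda$ run over $[\tau_0,\tau_1]$. Dots denote derivatives in $\tau$, and $[\,\cdot\,]$ denotes the jump at an event as $\tau$ increases. Put $M=\lambda(H+\lambda I)^{-1}$, so that $0\prec M\preceq I$. Differentiating (2) gives, on each piece,

$$\dot w=Mw,\qquad\dot M=M^2-M,\qquad M\dot w=\tfrac12(\ddot w+\dot w).\tag{5}$$

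**Lemma 6.** *At an event of a single point $z$ with $\dot m\ne0$, the kink $J=[\dot w]$ satisfies*

$$J=\pm\frac{\dot m}{\lambda s}M^-z,\qquad|J^\top w|=\frac{\dot m^2}{\lambda s},\tag{6}$$

$$[M]=\frac{JJ^\top}{J^\top w},\qquad M_{\rm after}J=\tfrac12([\ddot w]+J)-[M]\dot w_{\rm before}.\tag{7}$$

*With $A=\lambda[M^{-1}]$, we have*

$$z=\frac{|w^\top Aw|^{1/2}}{w^\top Aw}\,Aw.\tag{8}$$

*Proof:* The Sherman–Morrison formula gives $[M]=\pm M^-zz^\top M^-/(\lambda s)$. Since $J=[M]w$ and $\dot m=-z^\top M^-w$, we obtain (6) and the first part of (7). The second part is the jump of the last identity in (5). Finally, $A=\pm zz^\top$ and $z^\top w=\theta>0$, which gives (8). ∎

Kinks have been used to extract the weights of ReLU networks [7], and the first part of (7) has the form of the symmetric rank-one secant update [16]. What matters here is that (7) involves only observed quantities. No previously reconstructed point enters it.

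We propagate $M$ by the classical linearization of a Riccati equation [18]. *Transport* a pair $(v,p)\in\mathbb R^{2d}$ by the rules

$$\dot v=\dot p=-p\ \text{ on pieces},\qquad[v]=0,\quad[p]=[M]v\ \text{ at events}.\tag{9}$$

Over a piece of length $l$, this sends $(v,p)$ to $(v-(1-e^{-l})p,\ e^{-l}p)$. Transport is thus computable from the event times and (7). By (5), the defect $q=p-Mv$ has no jumps, and

$$\dot v=-Mv-q,\qquad\dot q=(M-I)q.\tag{10}$$

In particular, transport preserves the relation $p=Mv$.

For the $k$-th event, transport $(J,M_{\rm after}J)$ from just after the event to $\tau_1$, and call the result $(v_k,p_k)$. Then

$$M(\tau_1)S=\sum_kp_kv_k^\top,\qquad\text{where }S=\sum_kv_kv_k^\top.\tag{11}$$

### B. The Algorithm

Let $\hat w_j$ be the samples.

1. Mark $j$ if $\|\hat w_{j+1}-2\hat w_j+\hat w_{j-1}\|>g^{3/2}$. Keep one index $j$ from each run of consecutive marks. Its grid point and sample estimate the time of an event and the value of $w$ there.
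2. Estimate the one-sided values of $\dot w$ and $\ddot w$ by finite differences, using samples $j-3,j-2,j-1$ and $j+1,j+2,j+3$. Evaluate (7).
3. If $h<\rho$, set $M(\tau_0)=I$. If $h=\infty$, solve (11) for $M(\tau_1)$.
4. Transport the matrix pair $(I,M)$ from that end to both sides of each event. From each resulting pair $(X,Y)$ compute $M^{-1}=XY^{-1}$, and output (8).

### C. Error Analysis

For $\kappa\ge2$, call the path *$\kappa$-conditioned* if the following hold.

- The numbers $n$, $\rho$, $1/\theta_{\min}$, $\lambda_{\max}$, $1/\lambda_{\min}$ and $\|z_i\|$ are at most $\kappa$.
- Each tie in the range involves one point and has $|\dot m|\ge1/\kappa$.
- These ties are at $\tau$-distance at least $1/\kappa$ from each other and from both ends.

**Proposition 2.** *Let the path be $\kappa$-conditioned. Assume that $\mathcal C$ is empty at $\tau_0$ if $h<\rho$, and that $S\succeq I/\kappa$ if $h=\infty$. There is an absolute constant $a_0$ such that, for $g\le\kappa^{-a_0}$ and sample errors at most $g^3$, the algorithm finds exactly the events and recovers each point with error at most $\kappa^{a_0}g$.*

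*Proof:* Write $O^*(u)$ for a quantity whose norm is at most $u$ times a fixed power of $\kappa$. We have $\tau_1-\tau_0\le2\log\kappa$, so there are at most $\kappa^2$ pieces. Also $\|w\|^2\le n\rho^2/\lambda$, $M^{-1}=I+H/\lambda$ and $\lambda s\le\lambda+\|z\|^2$. By (5) and (6), the following are all $O^*(1)$: $w$ and its first three derivatives on pieces, $M^{-1}$, $1/|J^\top w|$ and $1/\|J\|$.

If an event lies at distance $u<g$ from a grid point, the second difference in Step 1 is $(g-u)J+O^*(g^2)$. Otherwise it is $O^*(g^2)$. Each event therefore produces one mark or two adjacent marks, and there are no other marks. The two triples of samples in Step 2 lie on opposite sides of the event. By Taylor's theorem, the event time, $w$, the one-sided derivatives and the quantities (7) are obtained with error $O^*(g)$.

It remains to show that these errors are not amplified exponentially. The coefficient matrix of (10) has norm at most $2$. So does the change of variables between $(v,p)$ and $(v,q)$, in either direction. Hence exact transport between any two times, forward or backward, has norm at most $D=4\kappa^4$, *however many events lie between them*.

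A transport map is a product of at most $2\kappa^2$ factors from (9), each computed with error $\zeta=O^*(g)$. Expand the computed product and bound each block of consecutive exact factors by $D$. The total error is at most

$$D\big((1+D\zeta)^{2\kappa^2}-1\big)=O^*(g).$$

Step 3 therefore has error $O^*(g)$. In Step 4, the exact pair satisfies $\dot X=-MX$ and $Y=MX$. Thus $\|X^{-1}\|\le\kappa^2$ and $Y^{-1}=O^*(1)$, so $A$ is obtained with error $O^*(g)$. Since $|w^\top Aw|=\theta^2\ge\kappa^{-2}$, the same holds for (8). ∎

Appendix C verifies these hypotheses for perturbed data, which proves Theorem 3.

## V. Conclusion

The rational pieces of a quadratic loss SVM path record the points that cause its events. Under the conditions of Theorem 2, the exact training curve identifies the whole training set. For a linear SVM, the weight vectors reveal the points involved in events at polynomial precision.

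These results are theoretical. We have not optimized the exponent in Theorem 3, and its grid is much finer than those used for model selection. It remains open how much can be recovered from a coarse grid, and whether a validation curve can replace the training curve.

## Appendix

We use three standard facts.

- If a value is regular for a smooth map $F(p,\lambda)$ on an open set, then it is regular for $F(p,\cdot)$ for almost every $p$ [9].
- Projections of semialgebraic sets are semialgebraic, and a semialgebraic null set lies in the zero set of a nonzero polynomial [5].
- A nonzero real analytic function on a Euclidean space vanishes only on a null set.

### A. Proof of Lemma 1

There are finitely many partitions and labelings, so we may fix one of each.

*Linear kernel, (A1).* At a tie, the tied points lie outside $\mathcal C$. Take a set $\mathcal I$ of one or two indices outside $\mathcal C$, and define $F(Z,\lambda)=(z_i^\top w)_{i\in\mathcal I}$ by (2). For $i\in\mathcal I$, let $\alpha_i\in\{0,h\}$ be the coefficient of $z_i$ in $b$.

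Replace $z_i$ by $z_i+\eta w$ and $\lambda$ by $\lambda+\eta\alpha_i$. This leaves $w$ unchanged and changes only the $i$-th component of $F$, by $\eta\|w\|^2$. Knots are nonzero, so every vector of knots is a regular value of $F$. It is therefore a regular value of $F(Z,\cdot)$ for almost every $Z$.

For $|\mathcal I|=2$, this means that the value is not attained. For $|\mathcal I|=1$, it means that $m$ has a simple zero at the tie. Near that tie, $\theta-t_i$ equals $m$ or $m/s$, so it changes sign.

*Linear kernel, (A2).* Put $k=\min(|\mathcal C|,d)$. It suffices that $Hb,\dots,H^kb$ be linearly independent. Their Gram determinant is a polynomial in $Z$. By the Vandermonde formula, it is nonzero when $k$ points of $\mathcal C$ are $e_1,2e_2,\dots,ke_k$ and all other points vanish.

*Gaussian kernel, (A1).* First let $Q$ range over positive definite matrices with unit diagonal. For the fixed partition, the margins are $t=Q\alpha/\lambda$, where $\alpha_{\mathcal L}=h\mathbf1$, $\alpha_{\mathcal R}=0$ and $(Q\alpha)_{\mathcal C}=\lambda(\rho\mathbf1-\alpha_{\mathcal C})$. Restrict to the open set of $(Q,\lambda)$ on which $\alpha$ has at least three nonzero entries.

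There the map $E\mapsto E\alpha$, on symmetric matrices with zero diagonal, is onto $\mathbb R^n$. Indeed, a vector $u$ orthogonal to its image satisfies $u_i\alpha_j+u_j\alpha_i=0$ for $i\ne j$. On the support of $\alpha$, any two ratios $u_i/\alpha_i$ sum to zero, so all of them vanish. Then $u=0$.

Perturbing $Q$ by an $E$ for which $E\alpha$ is supported on $\mathcal I$ leaves $\alpha$ fixed and moves $(t_i)_{i\in\mathcal I}$ in any desired direction. As before, double ties and multiple zeros of $m$ occur only for $Q$ in a null set. This set is semialgebraic.

*Gaussian kernel, (A2).* Let $k=|\mathcal C|\ge1$ and $v=\rho Q_{\mathcal C}\mathbf1+hQ_{\mathcal C,\mathcal L}\mathbf1$. Since $H^{j+1}b=\sum_{i\in\mathcal C}(Q_{\mathcal C}^jv)_iz_i$, it suffices that

$$\det[v,Q_{\mathcal C}v,\dots,Q_{\mathcal C}^{k-1}v]\ne0.$$

We check that this polynomial in the off-diagonal entries of $Q$ is nonzero. If $\mathcal L\ne\emptyset$, we can take $v=e_1$ and $Q_{\mathcal C}$ tridiagonal with nonzero subdiagonal.

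If $\mathcal L=\emptyset$, then $k\ge3$. The polynomial equals $\rho^k\det Q_{\mathcal C}\cdot\det[\mathbf1,N\mathbf1,\dots,N^{k-1}\mathbf1]$, where $N=Q_{\mathcal C}-I$. For $k=3$ and $(N_{12},N_{23},N_{13})=(1,2,0)$, the last determinant is $4$. If $\mathbf1$ is cyclic for some $N$ of size $k$, we may perturb $N$ to be nonsingular as well, keeping its diagonal zero. Then $\mathbf1$ is cyclic for $N\oplus0$, which completes an induction on $k$.

*Passing to the inputs.* All exceptional matrices $Q$ lie in the zero set of one nonzero polynomial. Substitute $Q_{ij}=y_iy_je^{-\gamma\|x_i-x_j\|^2}$. The result is a nontrivial linear combination of functions $\exp(-\gamma\sum_{i<j}k_{ij}\|x_i-x_j\|^2)$. Distinct monomials give distinct quadratic forms, as the coefficients of $x_i^\top x_j$ show.

Choose a configuration at which these forms take distinct values, and scale it by $\sqrt u$. We obtain a nontrivial combination of distinct exponentials in $u$. The substituted polynomial is therefore a nonzero analytic function of the inputs. ∎

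### B. Proof of Lemma 5

We use Sontag's dimension argument [20]. Fix distinct points $x_j$, $j\in\mathcal B$. For $x$ different from these points and $\beta\in\mathbb R^{\mathcal B}$, the analytic function

$$f_{x,\beta}(u)=K(u,x)-\sum_{j\in\mathcal B}\beta_jK(u,x_j)$$

is nonzero. At each of its zeros, some partial derivative in $u$, possibly of order zero, vanishes and has nonzero gradient in $u$.

Consider the tuples $(x,\beta,(x_i)_{i\in\mathcal A})$ with $f_{x,\beta}(x_i)=0$ for all $i\in\mathcal A$. Choosing one such derivative for each $i$ covers them by countably many manifolds of codimension $|\mathcal A|$. These manifolds have dimension $d+|\mathcal B|+d|\mathcal A|-|\mathcal A|<d|\mathcal A|$, so their projections to $(x_i)_{i\in\mathcal A}$ are null. Fubini's theorem and a finite union over $\mathcal A,\mathcal B$ finish the proof. ∎

### C. Proof of Theorem 3

Write $u\lesssim v$ if $u\le\Lambda^{a'}v$, with $a'$ depending only on $(\rho,h)$. By Markov's inequality, all $\|z_i\|<B$ except with probability $\delta/3$. In that case $|t_i|\le B\rho\sqrt{n/\lambda}$, so $\lambda_{\max}$ lies in the first piece. Also $\|w\|\lesssim1$ and $|\dot t_i|\lesssim1$ throughout the range.

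In Steps 1–3 we condition on these norm bounds and on the directions $u_i=z_i/\|z_i\|$. The variables $\xi_i=\log\|z_i\|$ remain independent. On $(-\infty,\log B)$, the density of each is

$$f(\xi)\propto\exp\big(d\xi-(e^\xi-\mu)^2/2\sigma^2\big)$$

for some $|\mu|\le1$. Its logarithmic derivative is bounded in absolute value by $\phi=d+B(B+1)/\sigma^2$. Thus $1\ge\int_{-\infty}^\xi f\ge f(\xi)/\phi$, and so $f\lesssim1$.

*Step 1: margins near knots.* Fix $\lambda$, a set $\mathcal I$ of one or two indices, knots $\theta_i$, and $0\le\eta\le\theta_{\min}/2$. We claim that

$$\Pr\big(|t_i-\theta_i|\le\eta\text{ for all }i\in\mathcal I\big)\lesssim\eta^{|\mathcal I|}.\tag{12}$$

Fix the other points. Take two choices $(r_i)$ and $(r_i')$ of the lengths in $\mathcal I$ for which the inequalities in (12) hold. Let $w,w'$ be the solutions, and put $\Delta_i=u_i^\top(w-w')$. Strong convexity of the objective without the points of $\mathcal I$ gives

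$$\lambda\|w-w'\|^2\le\sum_{\mathcal I}\big(\alpha_i(r_i-r_i')+(\alpha_i-\alpha_i')r_i'\big)\Delta_i.$$

Here $0\le\alpha_i\le\rho$ and $|\alpha_i-\alpha_i'|\le2\eta$. The definition of the margins gives

$$r_i-r_i'=\frac{r_i}{t_i}\,(t_i-t_i'-r_i'\Delta_i).\tag{13}$$

Since $t_i\ge\theta_{\min}/2$, we get $(r_i-r_i')\Delta_i\lesssim\eta|\Delta_i|$. Hence $\|w-w'\|\lesssim\eta$.

Now (13) gives $|r_i-r_i'|/r_i\lesssim\eta$. By symmetry the same holds with denominator $r_i'$, so $|\xi_i-\xi_i'|\lesssim\eta$. The admissible vectors $(\xi_i)_{i\in\mathcal I}$ thus form a set of diameter $\lesssim\eta$, which proves (12).

*Step 2: slow crossings.* Fix $i$, a knot $\theta$, and the other points. By Step 1 with $\eta=0$, for each $\tau$ at most one value $\xi_i=\xi^*(\tau)$ gives $t_i=\theta$. Where no other point is at a knot, this equation is locally $m(\xi_i,\tau)=0$, and

$$\partial_{\xi_i}m=-\theta-\alpha_iz_i^\top(H^-+\lambda I)^{-1}z_i\le-\theta.$$

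So $\xi^*$ is smooth on the open set of such $\tau$, with $|\dot\xi^*|\le|\dot m|/\theta$. The image under $\xi^*$ of the subset where $|\dot m|\le\eta$ has measure at most $(\tau_1-\tau_0)\eta/\theta$. Summing over $i$ and $\theta$, the probability of a one-point tie with $|\dot m|\le\eta$ is $\lesssim\eta$.

*Step 3: close ties.* Take a net of spacing at most $\eta$ in $[\tau_0,\tau_1]$ that contains both ends. If two distinct points have ties within $\eta$ of each other, then at some net point both margins are at distance $\lesssim\eta$ from knots. By (12), this has probability $\lesssim\eta^{-1}\eta^2=\eta$. A tie within $\eta$ of an end also has probability $\lesssim\eta$.

Exclude these outcomes and the slow crossings of Step 2. Consider two consecutive ties of the path that involve the same point. If the knots differ, the ties are at distance $\gtrsim1$, because $|\dot t_i|\lesssim1$. If the knots agree, the same function $m$ vanishes at both ties, so $\dot m$ vanishes between them. The norm of $w^-$ increases with $\tau$, and $w^-=w$ at the later tie. Hence $|\ddot m|\lesssim1$ between the ties, and their distance is $\gtrsim\eta$.

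Take $\eta$ to be a sufficiently large negative power of $\Lambda$, and remove the conditioning. With probability at least $1-2\delta/3$, all $\|z_i\|<B$ and the path is $\kappa$-conditioned, for a fixed $\kappa\lesssim1$. For $h<\rho$, Proposition 2 now proves the theorem.

*Step 4: departures supply new directions.* Let $h=\infty$. Let $\Psi(\tau)$ be the propagator of $\dot v=-Mv$ from $\tau$ to $\tau_1$, so that $v_k=\Psi J$ at the $k$-th event. Put $S_k=\sum_{l>k}v_lv_l^\top$. Choose a unit eigenvector $e_k$ for its least eigenvalue by a fixed measurable rule.

Suppose that $i$ is a non-support vector at $\tau_1$, and that its last event is the $k$-th. From that event on, the path coincides with the path of the data without $i$. By (6),

$$|e_k^\top v_k|\gtrsim|\nu^\top z_i|,\qquad\nu=M^-\Psi^\top e_k,\qquad w^\top z_i=\rho.$$

Consider the last $\kappa^2$ pieces of the path without $i$, or all its pieces if there are fewer. On each piece form the curve $(M(\tau)\Psi(\tau)^\top e,\ w(\tau))$, where $e$ is chosen by the same rule from the later kinks of that path. The pair $(\nu,w)$ lies on one of these curves. The curves are independent of $z_i$. When the other points have norm below $B$, the curves have total length $\lesssim1$, and $\|\nu\|\gtrsim1$ and $\|w\|\lesssim1$ along them.

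Fix a point $(\nu,w)$ on these curves and a small $\eta$. We claim that

$$\Pr\big(|\nu^\top z_i|\le\eta,\ |w^\top z_i-\rho|\le\eta,\ \|z_i\|<B\big)\lesssim\eta^2.$$

Let $w_\perp$ be the component of $w$ orthogonal to $\nu$. The three inequalities imply $|w_\perp^\top z_i-\rho|\lesssim\eta$, so they cannot hold unless $\|w_\perp\|\ge\rho/(2B)$. In that case $\nu^\top z_i$ and $w_\perp^\top z_i$ are independent Gaussians with standard deviations $\gtrsim1$. The claim follows.

Take an $\eta$-net of the curves and a union bound over $i$, with $\eta$ a sufficiently large negative power of $\Lambda$. We obtain a fixed $\zeta\gtrsim1$ with the following property. Except with additional probability $\delta/3$, the last event of every non-support vector satisfies $(e_k^\top v_k)^2\ge2\zeta$.

*Step 5: the matrix $S$.* We use a determinant potential, as in [1]. Suppose that the least eigenvalue of $S=S_0$ is below $\zeta$. The same is then true of every $S_k$. At each of the last events in Step 4,

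$$\frac{\det(S_{k-1}+\zeta I)}{\det(S_k+\zeta I)}=1+v_k^\top(S_k+\zeta I)^{-1}v_k\ge1+\frac{(e_k^\top v_k)^2}{2\zeta}\ge2.$$

At all other events the ratio is at least one. If there are $r$ non-support vectors at $\lambda_{\min}$, it follows that $2^r\le(1+\|S\|/\zeta)^d$.

Since $\|S\|/\zeta\lesssim1$, this is impossible when $r\ge a\,d\log\Lambda$ and $a$ is large enough. Hence $S\succeq\zeta I$. Proposition 2, with $\kappa$ replaced by $\max(\kappa,1/\zeta)$, completes the proof. ∎
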